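\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fa}{\mathfrak a}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Error estimates for spectral convergence of the graph Laplacian\\ on dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

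\begin{document}
\maketitle

\begin{abstract}
Garc\'ia Trillos, Gerlach, Hein and Slep\v{c}ev proved that the spectrum of the graph Laplacian on $n$ independent points of an $m$-dimensional submanifold converges at the rate $n^{-1/(2m)}$, up to logarithms. We remove the independence assumption and obtain the rate $n^{-2/(m+2)+\epsilon}$, for eigenvalues and eigenvectors, for every identically distributed sequence with rapidly decaying correlations. For $n$ snapshots of one diffusion path of duration $T$, the error at bandwidth $h$ is at most
$h^2+(nh^m)^{-1}+(Th^{m-2})^{-1}+T^{-1/2}$
up to logarithms, and this bound is attained on spheres of dimension $m\ge3$. For quasi-periodic orbits and smooth kernels the rate improves to $n^{-2/(m+1)+\epsilon}$. The upper bounds all come from one deterministic estimate, in which a local discrepancy takes the place of the $\infty$-transportation distance.
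\end{abstract}

\subsection*{Notation}
\begin{tabular}{@{}ll}
$\M$, $m$ & closed submanifold of $\R^d$ and its dimension.\\
$d(x,y)$, $B(x,r)$, $dx$ & geodesic distance, geodesic ball, Riemannian volume.\\
$\Delta_\M$ & the nonpositive Laplace--Beltrami operator.\\
$\mu$, $p$ & the data distribution and its density.\\
$\mu_n$, $\zeta$ & the empirical measure, and $\zeta=\mu_n-\mu$.\\
$\eta$, $h$, $\eta_h$, $\sigma_\eta$ & kernel, bandwidth, rescaled kernel, second moment.\\
$b$, $E$, $D$ & discrete, nonlocal and local Dirichlet forms.\\
$\fd(r)$, $\vartheta$, $\cE_k$ & discrepancies and total error, see \eqref{eq:d}, \eqref{eq:theta}, \eqref{eq:Ek}.\\
$P$, $I$ & discretization and interpolation operators, see Section \ref{sec:ev}.
\end{tabular}

\section{Introduction}

Laplacian eigenmaps \cite{BN} and diffusion maps \cite{CL} describe a point cloud through the low spectrum of a graph Laplacian. They are often applied to time series, such as the output of a Monte Carlo sampler, the frames of a molecular simulation or an orbit of a dynamical system. Consecutive points of such data may be strongly correlated. We ask how fast the spectrum of the graph Laplacian converges in that situation.

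Our starting point is the work of Garc\'ia Trillos, Gerlach, Hein and Slep\v{c}ev \cite{GGHS}, which builds on that of Burago, Ivanov and Kurylev \cite{BIK}. Its Theorem 1 gives the rate $n^{-1/(2m)}$ for an i.i.d.\ sample with a Lipschitz density. (We omit logarithms in this discussion.) For smoother densities, Calder and Garc\'ia Trillos \cite{CGT} obtained $n^{-1/(m+4)}$. The rate $n^{-2/(m+4)}$ was reached by Cheng and Wu \cite{CW} for eigenvalues, and by Garc\'ia Trillos, Li and Venkatraman \cite{GLV} for eigenpairs. Divol \cite{Di} extended the underlying sampling estimate to a large class of metric measure spaces. Fluctuations are studied in \cite{LGLS,BP}, Euclidean Poisson clouds of bounded mean degree in \cite{AV}, and minimax rates for general estimators on a known manifold in \cite{CD}.

All these sampling results use independence. For ergodic orbits, convergence at a fixed bandwidth is known; see for instance Das and Giannakis \cite{DG}. The only rates we know of for dependent data come from deterministic bounds such as \cite[Theorem 4]{GGHS}. That theorem gives an error of order $h+\varepsilon/h$, where $\varepsilon$ is the $\infty$-transportation distance between $\mu_n$ and $\mu$. Since $\varepsilon\ge cn^{-1/m}$ for every set of $n$ points, it never yields more than $n^{-1/(2m)}$.

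We prove a deterministic bound of a different kind, and deduce the exponent $2/(m+2)$ without independence. It exceeds the exponents $1/(2m)$, $1/(m+4)$ and $2/(m+4)$ quoted above, and the graph, the kernels and the Lipschitz density are those of \cite{GGHS}. We also determine what happens when the correlation between consecutive points tends to one.

\subsection{Graph construction}

Let $\M\subset\R^d$ be a smooth, compact, connected submanifold without boundary, of dimension $m\ge2$. Let $d\mu=p\,dx$ be a probability measure with $p$ positive and Lipschitz. Let $\eta:[0,\infty)\to[0,\infty)$ be nonincreasing and supported in $[0,1]$, with $\eta(1/2)>0$ and $\int_{\R^m}\eta(|y|)\,dy=1$. We do not assume that $\eta$ is continuous. For $0<h\le1/2$ put
\[
\sigma_\eta=\int_{\R^m}y_1^2\,\eta(|y|)\,dy,\qquad \eta_h(x,y)=h^{-m}\eta\Big(\frac{|x-y|}h\Big),
\]
where $|x-y|$ is the Euclidean distance. Given $x_1,\dots,x_n\in\M$, with repetitions allowed, the graph $\Gamma$ has vertices $1,\dots,n$ and weights $w_{ij}=n^{-1}\eta_h(x_i,x_j)$. We write $\mu_n=n^{-1}\sum_i\delta_{x_i}$ and $\zeta=\mu_n-\mu$.

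The constants $c,C>0$ may change from line to line. They depend only on $\M$, $p$, $\eta$ and on any parameters declared fixed.

\subsection{Dirichlet forms and Laplacians}

For $u,v\in\R^n$ and $f,g\in H^1(\M)$ set
\[
b(u,v)=\frac1{n\sigma_\eta h^2}\sum_{i,j}w_{ij}(u_i-u_j)(v_i-v_j),\qquad
D(f,g)=\int_\M\nabla f\cdot\nabla g\;p^2\,dx .
\]
We abbreviate $b(u)=b(u,u)$, and likewise for other forms. In a discrete expression, a function $f$ on $\M$ stands for the vector $(f(x_i))_i$. Two normalizations are treated together:
\[
\text{unnormalized: } m_i=1,\ \rho=1;\qquad\quad
\text{random walk: } m_i=\sum_{j=1}^nw_{ij},\ \rho=p .
\]
The inner products are $\langle u,v\rangle_n=n^{-1}\sum_im_iu_iv_i$ and $\langle f,g\rangle_\rho=\int fg\rho\,d\mu$. The operators of $b$ and $D$ are
\[
(\Delta_\Gamma u)_i=\frac2{\sigma_\eta h^2m_i}\sum_jw_{ij}(u_i-u_j),\qquad
\Delta f=-\frac1{\rho p}\dv(p^2\nabla f).
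\]
Their eigenvalues, with multiplicity, are $0=\lambda_1(\Gamma)\le\dots\le\lambda_n(\Gamma)$ and $0=\lambda_1<\lambda_2\le\cdots$. The symmetric normalized graph Laplacian is conjugate to the random walk one, so the eigenvalue estimates cover it too.

\subsection{Main results}

\subsubsection{Convergence of eigenvalues and discrepancy estimates}

We replace independence by a weak dependence condition of the type introduced by Doukhan and Louhichi \cite{DL}.

\begin{assumption}\label{ass}
Each of $x_1,x_2,\dots$ has law $\mu$. For all $J\ge2$ and $A>0$ there is $C_{J,A}$ such that
\[
\Big|\Cov\Big(\prod_{a\le j}\phi_a(x_{i_a}),\prod_{a>j}\phi_a(x_{i_a})\Big)\Big|
\le C_{J,A}\,(i_{j+1}-i_j)^{-A}\prod_{a=1}^J\|\phi_a\|_{C^1}
\]
whenever $i_1\le\dots\le i_j<i_{j+1}\le\dots\le i_J$ and $\phi_1,\dots,\phi_J\in C^1(\M)$.
\end{assumption}

This holds if the strong mixing coefficients decay faster than every power, in particular for i.i.d.\ samples and for stationary geometrically ergodic Markov chains. It also allows deterministic dynamics. An example is the orbit of a uniform random point under $\theta\mapsto2\theta$ on an embedded torus. There the second product is a function of $x_{i_{j+1}}$, and the conditional expectation of the first has oscillation $O(2^{-(i_{j+1}-i_j)})$, because the inverse branches contract.

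\begin{theorem}\label{thm:rate}
Let Assumption \ref{ass} hold and take $h=n^{-1/(m+2)}$. For every $k\ge2$ and $\epsilon>0$,
\[
\frac{|\lambda_k(\Gamma)-\lambda_k|}{\lambda_k}=O\big(n^{-\frac2{m+2}+\epsilon}\big)\qquad\text{almost surely.}
\]
\end{theorem}

Next we let the correlations grow with $n$. Let $(X_t)_{t\ge0}$ be a Markov process on $\M$, with any initial law, whose transition densities with respect to $\mu$ satisfy
\begin{equation}\label{eq:heat}
|k_t(x,y)-1|\le A\,t^{-m/2}e^{-t/A}\qquad(t>0,\ x,y\in\M).
\end{equation}
The Langevin diffusion with generator $p^{-1}\dv(p\nabla\,\cdot\,)$ has this property, by the Nash inequality and the spectral gap \cite{Da}. We observe $x_i=X_{i\tau}$ for $1\le i\le n$, where $0<\tau\le1$, and put
\[
T=n\tau,\qquad \cR=h^2+\frac1{nh^m}+\frac1{Th^{m-2}}+\frac1{\sqrt T}.
\]

\begin{theorem}\label{thm:diff}
\begin{enumerate}[(i)]
\item (Upper bound) Fix $A$, $k\ge2$ and $\beta>0$. If $\cR\log^2(1/h)\le c$, then with probability at least $1-h^\beta$,
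\[
|\lambda_k(\Gamma)-\lambda_k|\le C\,\cR\log^2(1/h).
\]
\item (Lower bound) Let $X$ be stationary Brownian motion on the unit sphere $S^m$, $m\ge3$, and use the random walk normalization. If $\cR\le c$, then with probability at least $c$,
\[
\lambda_2(\Gamma)\le\lambda_2-c\,\cR .
\]
\end{enumerate}
The constants do not depend on $n$, $\tau$ or $h$.
\end{theorem}

\begin{remark}
The best order of $\cR$ is reached at $h=\max\{n^{-1/(m+2)},T^{-1/m}\}$, and is
\[
n^{-\frac2{m+2}}+T^{-\frac2m}+T^{-\frac12}.
\]
For $m\ge4$ the rate of Theorem \ref{thm:rate} therefore persists as long as $\tau\ge n^{-2/(m+2)}$, although the mixing time of the sample may then be a power of $n$. Thinning the path to nearly independent points ($\tau=1$) gives only $T^{-2/(m+2)}$, a polynomial loss when $m\ge3$. Part (ii) with $\tau=1$ shows that the exponent in Theorem \ref{thm:rate} is sharp for $m\ge3$. We make no claim about bandwidths for which $\cR$ is not small.
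\end{remark}

We now define the quantities through which the sample enters our bounds. Let $r_0$ be the small constant fixed in Section \ref{sec:geom}, let $\cS=\{2^ih:i\ge0\}\cap(0,r_0]$, and put $\ell=2m+2$. For a smooth function on $\M$ or $\M^2$ write $\|\Phi\|_{C^\ell_r}=\max_{i\le\ell}r^i\|\nabla^i\Phi\|_\infty$. For $j=1,2$, let $\cT_j(r)$ consist of the smooth $\Phi$ on $\M^j$ with $\|\Phi\|_{C^\ell_r}\le1$ that are supported in $B(z,5r)^j$ for some $z$. The \emph{local discrepancy} at scale $r$ is
\begin{equation}\label{eq:d}
\fd(r)=\sup_{\Phi\in\cT_1(r)}r^{-m}\Big|\int\Phi\,d\zeta\Big| .
\end{equation}
The \emph{kernel discrepancy} $\vartheta$ is the least number $\vartheta\ge\fd(h)$ such that
\begin{equation}\label{eq:theta}
\Big|\int\eta_h(x,y)\Phi(y)\,d\zeta(y)\Big|\le\vartheta,\qquad
\Big|\iint\eta_h\Psi\,d\zeta\,d\zeta\Big|\le\vartheta^2h^m
\end{equation}
for all $x\in\M$, $\Phi\in\cT_1(h)$ and $\Psi\in\cT_2(h)$.

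For a Markov kernel $\mathsf K$ on $\M$, the amount of dependence at scale $r$ is measured by
\[
G(r)=\sup_{x,z\in\M}\ \sum_{l\ge0}\big|\mathsf K^l(x,\cdot)-\mu\big|\big(B(z,r)\big),
\]
where $|\cdot|$ is the variation of a signed measure. It bounds the expected excess number of visits to a ball, and it can be far smaller than the mixing time.

\begin{theorem}\label{thm:disc}
\begin{enumerate}[(i)]
\item Let Assumption \ref{ass} hold, $h=n^{-1/(m+2)}$ and $\epsilon>0$. Almost surely, for all large $n$, we have $\vartheta^2\le n^\epsilon h^2$ and $\fd(r)^2\le n^\epsilon/(nr^m)$ for all $r\in\cS$.
\item Let $x_0,x_1,\dots$ be a Markov chain with kernel $\mathsf K$ and any initial law. Fix $\beta>0$, let $h\le r_0$, and put $g(r)=G(r)\log(1/h)/(nr^m)$. If $g(h)\le c$, then with probability at least $1-h^\beta$ we have $\vartheta^2\le C(g(h)+h^2)$ and $\fd(r)^2\le Cg(r)$ for all $r\in\cS$.
\end{enumerate}
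\end{theorem}

The next theorem involves no randomness. For $k\ge2$ let
\begin{equation}\label{eq:Ek}
\cE_k=\lambda_kh^2+\vartheta^2+\sqrt{\lambda_k}\sum_{r\in\cS,\ r\le\lambda_k^{-1/2}}r\,\fd(r).
\end{equation}

\begin{theorem}\label{thm:det}
There are $c,C>0$, depending only on $\M$, $p$ and $\eta$, such that the following holds for arbitrary points $x_1,\dots,x_n\in\M$ and every $k\ge2$. If $\cE_k\le c$, then $k\le n$ and
\[
\frac{|\lambda_k(\Gamma)-\lambda_k|}{\lambda_k}\le C\,\cE_k .
\]
\end{theorem}

\begin{remark}
Suppose the $\infty$-transportation distance $\varepsilon$ is at most $h$. Moving mass along an optimal plan gives $\fd(r)\le C\varepsilon/r$ and $\vartheta^2\le C\varepsilon/h$, whence $\cE_k\le C(\lambda_kh^2+\varepsilon/h)$. For our two normalizations this recovers \cite[Theorem 4]{GGHS}, with $\sqrt{\lambda_k}\,h$ replaced by its square. Our constants are less explicit, since they depend on higher derivatives of $\M$ and not only on its curvature and reach.
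\end{remark}

\begin{corollary}[Uniformly ergodic chains]\label{cor:mc}
Let $m\ge3$ and fix $\beta>0$. Let $(x_i)_{i\ge0}$ be a Markov chain, not necessarily reversible or stationary, with invariant law $\mu$ and total variation mixing time $t_{\rm mix}$. With probability at least $1-h^\beta$,
\[
\frac{|\lambda_k(\Gamma)-\lambda_k|}{\lambda_k}\le C\Big(\lambda_kh^2+\frac{t_{\rm mix}\log(1/h)}{nh^m}\Big)
\]
for all $k\ge2$ for which the bracket is at most $c$. For $m=2$ the same holds with the bracket multiplied by $\log(1/h)$.
\end{corollary}

\begin{proof}
We have $G(r)\le Ct_{\rm mix}$. Insert Theorem \ref{thm:disc}(ii) into \eqref{eq:Ek}. The resulting bounds on $r\fd(r)$ decrease geometrically if $m\ge3$, and are constant if $m=2$. Young's inequality and Theorem \ref{thm:det} give the result.
\end{proof}

Mixing is not necessary, and dependence can improve the rate.

\begin{corollary}[Quasi-periodic orbits]\label{cor:qp}
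Let $\Theta:\R^m/\Z^m\to\M$ be a diffeomorphism, let $\mu$ be the image of Lebesgue measure, and let $x_i=\Theta(\theta_0+i\alpha)$. Assume that $\eta$ extends to a smooth even function on $\R$, and take $h=n^{-1/(m+1)}$. For almost every $\alpha$ and all $\theta_0$, $k\ge2$ and $\epsilon>0$,
\[
|\lambda_k(\Gamma)-\lambda_k|=O\big(n^{-\frac2{m+1}+\epsilon}\big).
\]
\end{corollary}

\begin{proof}
Fix $\epsilon\in(0,1)$. Almost every $\alpha$ satisfies $\dist(\iota\cdot\alpha,\Z)\ge c_\alpha|\iota|^{-m-\epsilon/2}$ for all $\iota\in\Z^m\setminus\{0\}$; fix such an $\alpha$. The numbers $\iota\cdot\alpha$ with $|\iota|\le N$ are then $cN^{-m-\epsilon/2}$-separated modulo one, so
$\sum_{0<|\iota|\le N}\dist(\iota\cdot\alpha,\Z)^{-1}\le CN^{m+\epsilon}$.
On the torus, $\hat\zeta(0)=0$ and $|\hat\zeta(\iota)|\le(n\dist(\iota\cdot\alpha,\Z))^{-1}$. Hence
\[
\Sigma(r):=\sum_\iota(1+r|\iota|)^{-m-1}|\hat\zeta(\iota)|\le Cn^{-1}r^{-m-\epsilon}.
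\]
The Fourier coefficients of a function in $\cT_j(r)$ are at most $C\prod_{a\le j}r^m(1+r|\iota_a|)^{-m-1}$. Multiplication by $\eta(|x-y|/h)$ maps $\cT_j(h)$ into $C\cT_j(h)$. Thus $\fd(r)\le C\Sigma(r)$ and $\vartheta\le C\Sigma(h)\le Ch^{1-\epsilon}$. It follows that $\cE_k=O(h^{2-2\epsilon})$, and Theorem \ref{thm:det} applies.
\end{proof}

\subsubsection{Convergence of eigenfunctions}

We compare eigenvectors with eigenfunctions at the data points. Let $\gamma_k$ be the minimum of $|\lambda_j-\lambda_k|/\lambda_k$ over all $j$ with $\lambda_j\ne\lambda_k$. Note that $\gamma_k\le1$.

\begin{theorem}\label{thm:ef}
In the setting of Theorem \ref{thm:det}, let $\Delta_\Gamma u=\lambda_k(\Gamma)u$ and $\|u\|_n=1$. There is $f$ with $\Delta f=\lambda_kf$ and $\|f\|_\rho=1$ such that
\[
\|u-f\|_n\le C\,\cE_k/\gamma_k .
\]
\end{theorem}

All the upper bounds above are proved by estimating $\cE_k$. Each of them therefore holds for eigenvectors as well, with the factor $1/\gamma_k$.

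\subsection{Outline of the approach and discussion}

At scale $h$ the data deviate from $\mu$ by a relative amount $\vartheta$. The aim is to lose only $\vartheta^2$. We compare the resolvents of $\Delta_\Gamma$ and $\Delta$ through the identity \eqref{eq:identity}. It expresses their difference as the square of an error in the energy norm plus a consistency error. The first needs only a crude bound. In the second, the part that is quadratic in $\zeta$ is controlled by $\vartheta^2$. The linear part tests $\zeta$ against a slowly varying function, and a decomposition into dyadic scales gains the factor $r$ in \eqref{eq:Ek}. The argument never conditions on a data point, which is why independence can be dispensed with.

Several ideas are borrowed. The separation into a deterministic theorem and a probabilistic estimate follows \cite{GGHS}, and averaging over the geodesic flow comes from \cite{BIK}. Multiscale bounds in negative norms were brought to this problem in \cite{GLV}, and were developed with norms adapted to the eigenvalue in \cite{Di}. Identity \eqref{eq:identity} is a form of the Aubin--Nitsche argument \cite{Ci}, and resolvents on different spaces are compared in the manner of Post \cite{Po}. Bounding moments by grouping nearby times is classical; see \cite{DL}.

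\subsection{Outline}

Section \ref{sec:geom} collects geometric facts. Section \ref{sec:disc} proves Theorem \ref{thm:disc}, and Section \ref{sec:kernel} estimates the bias. Theorems \ref{thm:det}, \ref{thm:rate} and \ref{thm:diff}(i) are proved in Section \ref{sec:ev}, and Theorem \ref{thm:ef} in Section \ref{sec:ef}. The appendix proves Theorem \ref{thm:diff}(ii).

\subsection{Some estimates from differential geometry}\label{sec:geom}

Choose $r_0\le1/2$ so small that balls of radius at most $100r_0$ are convex and carry $2$-bi-Lipschitz normal coordinates, and that $d(x,y)\le2|x-y|$ whenever $|x-y|\le2r_0$. From now on $h\le r_0$.

For each $r\le r_0$ fix a maximal $r/20$-separated set $\{z_a^r\}$. Fix also a smooth nonnegative partition of unity $\{\psi^r_a\}$, with $\psi_a^r$ supported in $B(z^r_a,r/10)$ and $\|\psi_a^r\|_{C^\ell_r}\le C$. There are at most $Cr^{-m}$ indices, and the balls $B(z_a^r,10r)$ have bounded overlap. For $r=h$ we drop the superscript and write
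\[
B_a'=B(z_a,h/10),\qquad B_a=B(z_a,5h).
\]
If $x\in B_a'$ and $\eta_h(x,y)\ne0$, then $y\in B(z_a,3h)$.

For $\xi\in T_x\M$ with $|\xi|\le4h$ we have $(1-Ch^2)|\xi|\le|x-\exp_x\xi|\le|\xi|$, and the Jacobian of $\exp_x$ is $J_x(\xi)=1+O(h^2)$. By monotonicity, $\eta(|x-\exp_x\xi|/h)$ lies between $\eta(|\xi|/h)$ and $\eta((1-Ch^2)|\xi|/h)$. After decreasing $r_0$ if necessary, the integrals of these two functions differ by $O(h^{m+2})$. Hence
\begin{equation}\label{eq:flat}
\int_{|\xi|\le4h}\big|\eta_h(x,\exp_x\xi)J_x(\xi)-h^{-m}\eta(|\xi|/h)\big|\,d\xi\le Ch^2 .
\end{equation}
For $x\in B_a'$, $v\in T_{z_a}\M\subset\R^d$ and smooth $f$, it follows that
\begin{align}
\int\eta_h(x,y)\,dy&=1+O(h^2),\label{eq:m0}\\
\Big|\int\eta_h(x,y)(f(y)-f(x))\,d\mu(y)\Big|&\le Ch^2\sup_{B_a}\big(|\nabla f|+|\nabla^2f|\big),\label{eq:m1}\\
\frac1{\sigma_\eta h^2}\int\eta_h(x,y)\,(v\cdot(y-x))^2\,dy&=|v|^2(1+O(h^2)).\label{eq:m2}
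\end{align}
Indeed, expand in $\xi$ and note that odd terms integrate to zero against $\eta(|\xi|/h)$. In \eqref{eq:m1} we also use $p(y)=p(x)+O(h)$. In \eqref{eq:m2} we use that the projection of $v$ on $T_x\M$ has squared length $|v|^2(1+O(h^2))$.

\section{The local discrepancy}\label{sec:disc}

We first reduce the suprema in \eqref{eq:d} and \eqref{eq:theta} to moment bounds for single test functions.

\begin{lemma}\label{lem:sup}
Let $q\ge1$ and $\omega:\cS\to(0,\infty)$. Suppose that
\begin{equation}\label{eq:mom}
\Big\|\int\phi\,d\zeta^{\otimes j}\Big\|_{L^q(\mathbb P)}\le\big(\omega(r)r^m\big)^j
\end{equation}
for $j=1,2$, all $r\in\cS$, and all $\phi$ supported in some $B(z,7r)^j$ with $|\phi|\le1$ and $\Lip\phi\le h^{-3}$. Let $t\ge1$ satisfy $t\omega(h)\le1$. Then with probability at least $1-Ch^{-5m}t^{-q}$,
\[
\fd(r)\le Ct\omega(r)\quad(r\in\cS),\qquad \vartheta\le C(t\omega(h)+h).
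\]
The constants do not depend on $q$.
\end{lemma}

\begin{proof}
Each $\Phi\in\cT_j(r)$ is supported in some $B(z^r_a,6r)^j$. In normal coordinates at $z_a^r$, expand it in a Fourier series on $[-10r,10r]^{jm}$. Multiply by a cutoff $0\le e_0\le1$ that equals one on $B(z^r_a,6r)^j$ and is supported in $B(z^r_a,7r)^j$. This gives
\[
\Phi=\sum_{\iota\in\Z^{jm}}c_\iota e_\iota,\qquad |c_\iota|\le C(1+|\iota|)^{-\ell},\quad|e_\iota|\le1,\quad\Lip e_\iota\le C(1+|\iota|)/r,
\]
where the $e_\iota$ depend on $j,r,a$ but not on $\Phi$. Given $\chi$ on $\M^j$ with $|\chi|\le C$ and $\Lip\chi\le Ch^{-3}$, put
\[
Z=\sum_\iota(1+|\iota|)^{-\ell}\Big|\int\chi e_\iota\,d\zeta^{\otimes j}\Big|.
\]
Then $|\int\chi\Phi\,d\zeta^{\otimes j}|\le CZ$ for all the above $\Phi$, and also for $\Phi=e_0$. Since $\ell-1>2m$, \eqref{eq:mom} gives $\|Z\|_{L^q}\le C(\omega(r)r^m)^j$. Thus $Z\le Ct(\omega(r)r^m)^j$ outside an event of probability $t^{-q}$.

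Extend $\eta$ by $\eta(0)$ to negative arguments. Let $\eta^+(u)$ and $\eta^-(u)$ be its averages over $[u-h^2,u]$ and $[u,u+h^2]$, and put $\chi^\pm(x,y)=\eta^\pm(|x-y|/h)$. Then
\begin{equation}\label{eq:bracket}
\chi^-\le h^m\eta_h\le\chi^+,\qquad\Lip\chi^\pm\le Ch^{-3},\qquad\int(\chi^+-\chi^-)(x,y)\,d\mu(y)\le Ch^{m+2}.
\end{equation}
The last bound follows from the proof of \eqref{eq:m0}, because $\eta^\pm$ are nonincreasing and have mass $1+O(h^2)$ on $\R^m$.

Apply the bound on $Z$, for every $a$, in three cases:
\begin{itemize}
\item $j=1$, $r\in\cS$ and $\chi=1$;
\item $j=1$, $r=h$ and $\chi=\chi^\pm(x',\cdot)$, with $x'$ in an $h^4$-net of $\M$;
\item $j=2$, $r=h$ and $\chi=\chi^\pm$.
\end{itemize}
These are at most $Ch^{-5m}$ conditions. Assume that they all hold. The first case gives the bound on $\fd(r)$, and hence $(\mu_n+\mu)(B(z,7h))\le Ch^m$ for all $z$. Replacing $x$ by a nearest net point changes $\chi^\pm(x,\cdot)$ by $O(h)$. So the second case yields $|\int\chi^\pm(x,\cdot)\Phi\,d\zeta|\le C(t\omega(h)+h)h^m$ for all $x\in\M$.

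It remains to pass from $\chi^-$ to $h^m\eta_h$. As $|\zeta|\le\zeta+2\mu$,
\[
\Big|\int(h^m\eta_h-\chi^-)\Phi\,d\zeta^{\otimes j}\Big|\le\int(\chi^+-\chi^-)\,e_0\,d(\zeta+2\mu)^{\otimes j},
\]
with $x$ held fixed if $j=1$. On the right, the term with $\zeta^{\otimes j}$ has just been bounded. The terms containing $\mu$ are $O(h^{jm+2})$ by \eqref{eq:bracket}. This proves both inequalities in \eqref{eq:theta} with $C(t\omega(h)+h)$ in place of $\vartheta$.
\end{proof}

The next two lemmas start from the same formula. Let $B=B(z,7r)$, let $|\phi|\le1_{B^j}$, let $q$ be even, and put $J=jq$. Then
\begin{equation}\label{eq:expand}
\E\Big(\int\phi\,d\zeta^{\otimes j}\Big)^q=n^{-J}\sum_{i_1,\dots,i_J=1}^n\E F(x_{i_1},\dots,x_{i_J}),\qquad
F(y)=\int\phi^{\otimes q}\,d\bigotimes_{a=1}^J(\delta_{y_a}-\mu).
\end{equation}
The function $F$ has $\mu$-mean zero in each variable. Moreover $|F(y)|\le\prod_aw(y_a)$, where $w=1_B+\mu(B)$.

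\begin{lemma}\label{lem:markov}
For a Markov chain, let $r\le r_0$ and let $q$ be even with $qG(r)\le nr^m$. Then \eqref{eq:mom} holds for all measurable $|\phi|\le1_{B^j}$, with $\omega(r)^2=CqG(r)/(nr^m)$ and $C$ independent of $q$.
\end{lemma}

\begin{proof}
Condition on $x_0$ and write $Q_l=\mathsf K^l-\mu$. Cover $B$ by $C$ balls of radius $r$, and $\M$ by $Cr^{-m}$ such balls. This gives
\begin{equation}\label{eq:green}
\sup_x\sum_{l\ge0}\int w\,d|Q_l(x,\cdot)|\le CG(r),\qquad\int w\,d\mu\le Cr^m .
\end{equation}
The properties of $F$ that we use are invariant under permutations. At the cost of a factor $J!$ we may thus assume $i_1\le\dots\le i_J$. Put $i_0=0$, $y_0=x_0$ and $l_a=i_a-i_{a-1}$. The law of $(x_{i_1},\dots,x_{i_J})$ is
\[
\prod_{a=1}^J\big(\mu(dy_a)+Q_{l_a}(y_{a-1},dy_a)\big).
\]
Expand the product, and let $S$ be the set of indices at which $\mu$ is chosen. If $J\in S$, or if $S$ contains two consecutive indices, some variable of $F$ is integrated against $\mu$ alone, and the term vanishes. So only sets with $N:=|S|\le J/2$ contribute.

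A tuple is determined by $(i_a)_{a\in S}$ and $(l_a)_{a\notin S}$, and its term depends only on the latter. Since $G(r)\ge1$ we have $J\le2n$, so there are at most $\binom{n+N-1}N\le(2n)^N/N!$ choices of $(i_a)_{a\in S}$. Integrate and sum over the lags from the last variable to the first, using \eqref{eq:green}. As $J!/N!\le J^{J-N}$, \eqref{eq:expand} is at most
\[
\frac{J!}{n^J}\sum_S\frac{(Cnr^m)^N}{N!}(CG(r))^{J-N}
\le(Cr^m)^J\max_{N\le J/2}\Big(\frac{JG(r)}{nr^m}\Big)^{J-N}
\le(Cr^m)^J\Big(\frac{qG(r)}{nr^m}\Big)^{J/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:weak}
Let Assumption \ref{ass} hold and $h=n^{-1/(m+2)}$. Fix an even $q$ and $0<\epsilon<2/(m+2)$. Then the moment hypothesis of Lemma \ref{lem:sup} holds with $\omega(r)^2=Cn^\epsilon/(nr^m)$. Here $C$ also depends on the constants $C_{J,A}$.
\end{lemma}

\begin{proof}
Now $|F|\le C$ and $\Lip F\le Ch^{-3}\le Cn$. Sort a tuple in \eqref{eq:expand} and cut it into clusters at all gaps longer than $n^\epsilon$. Let $\pi$ be the joint law of $(x_{i_1},\dots,x_{i_J})$ minus the product of the laws of the clusters. Applying Assumption \ref{ass} at each cut gives
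\[
|\pi(\phi_1\otimes\dots\otimes\phi_J)|\le C_An^{-\epsilon A}\prod_a\|\phi_a\|_{C^1}.
\]
Let $H_t$ be the heat kernel of $\M$, with $t\le1$. Smoothing $F$ by $H_t$ in every variable changes it by at most $Cn\sqrt t$. The result is a superposition of the products $\bigotimes_aH_t(\cdot,y_a)$, and $\|H_t(\cdot,y)\|_{C^1}\le Ct^{-(m+1)/2}$. Hence
\[
|\pi(F)|\le Cn\sqrt t+C_An^{-\epsilon A}t^{-J(m+1)/2}\le Cn^{-J},
\]
on taking $t=n^{-2J-2}$ and then $A$ large.

Under the product law, $F$ has mean zero if some cluster has a single element. Otherwise there are $N\le J/2$ clusters, and the mean of $|F|$ is at most $Cr^{mN}$. At most $Cn^Nn^{\epsilon(J-N)}$ tuples have $N$ clusters. Since $n^\epsilon\le nr^m$, \eqref{eq:expand} is at most
\[
Cr^{mJ}\sum_{N\le J/2}\Big(\frac{n^\epsilon}{nr^m}\Big)^{J-N}+Cn^{-J}\le Cr^{mJ}\Big(\frac{n^\epsilon}{nr^m}\Big)^{J/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
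For (i) we may assume that $\epsilon$ is small. Use Lemma \ref{lem:weak} with $\epsilon/4$, and Lemma \ref{lem:sup} with $t=n^{\epsilon/4}$. For large $q$ the exceptional probabilities are summable, and the Borel--Cantelli lemma applies.

For (ii), a covering argument gives $g(r)\le Cg(h)$ for $r\ge h$. Choose an even $q\le C\log(1/h)$ for which the exceptional probability in Lemma \ref{lem:sup}, with $t=e$, is at most $h^\beta$. Since $g(h)\le c$, Lemmas \ref{lem:markov} and \ref{lem:sup} apply.
\end{proof}

\section{Kernel-based approximation of the Laplacian}\label{sec:kernel}

Fix $k\ge2$ with $\lambda_kh^2\le1$. Let $s$ be the largest element of $\cS$ not exceeding $\lambda_k^{-1/2}$, and put $\kappa=h/s$. As $\lambda_k\ge\lambda_2>0$,
\begin{equation}\label{eq:s}
c\le s^2\lambda_k\le1,\qquad h\le\kappa\le1,\qquad
\kappa^2+\vartheta^2+\sum_{r\in\cS,\ r\le s}\frac rs\,\fd(r)\le C\cE_k .
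\end{equation}
We use the norms $\|f\|_{(j)}=\|(1-s^2\Delta_\M)^{j/2}f\|_{L^2(dx)}$ for $j=0,1,2$. Let $V$ be the span of the eigenfunctions of $-\Delta_\M$ with eigenvalue at most $h^{-2}$, and let $\Pi$ be the $L^2(dx)$-orthogonal projection onto $V$. It contracts each of these norms, and
\begin{equation}\label{eq:Pi}
\|f-\Pi f\|_{(i)}\le\kappa^{j-i}\|f\|_{(j)}\quad(i\le j),\qquad\|\Pi f\|_{(2)}\le2\kappa^{-1}\|f\|_{(1)} .
\end{equation}
For $i=0,1,2$ define the local quantities
\[
[f]_{i,a}=\max\Big\{s^{i'}h^{j-i'}\sup_{B_a}|\nabla^jf|:\ 0\le i'\le i,\ i'\le j\le\ell\Big\}.
\]

\begin{lemma}\label{lem:local}
For $f\in V$ and $i=0,1,2$ we have $\sum_ah^m[f]_{i,a}^2\le C\|f\|_{(i)}^2$.
\end{lemma}

\begin{proof}
The Sobolev inequality at scale $h$ and bounded overlap give
\[
\sum_ah^m\sup_{B_a}|\nabla^jf|^2\le C\sum_{l=0}^mh^{2l}\|\nabla^{j+l}f\|_{L^2}^2 .
\]
For $i'\le j\le\ell+m$, elliptic regularity and the definition of $V$ give
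$\|\nabla^jf\|_{L^2}\le C\|(1-\Delta_\M)^{j/2}f\|_{L^2}\le Ch^{i'-j}s^{-i'}\|f\|_{(i')}$. Combine the two bounds.
\end{proof}

Let $E(f)=(\sigma_\eta h^2)^{-1}\iint\eta_h(x,y)(f(x)-f(y))^2\,d\mu(x)\,d\mu(y)$. The bias is of second order even though $p$ is only Lipschitz.

\begin{lemma}\label{lem:bias}
For $f\in V$,
\[
s^2|E(f)-D(f)|\le C\kappa^2\|f\|_{(2)}^2,\qquad
\Big|\iint\eta_h(x,y)f(x)^2\,d\mu\,d\mu-\int f^2p^2\,dx\Big|\le C\kappa^2\|f\|_{(1)}^2 .
\]
\end{lemma}

\begin{proof}
The measure $d\nu=h^{-m}\eta(|\xi|/h)\,d\xi\,dx$ on $T\M$ is invariant under $\xi\mapsto-\xi$ and, by Liouville's theorem, under the geodesic flow $\varphi_t$. Regard functions on $\M$ as functions on $T\M$, and write $F_t=F\circ\varphi_t$. If $F$ and $H$ are both even or both odd in $\xi$, the involution $\xi\mapsto-\varphi_t\xi$ gives $\int F(H_t-H)\,d\nu=-\int F_t(H_t-H)\,d\nu$. Therefore
\begin{equation}\label{eq:flip}
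\int F\,(H_t-H)\,d\nu=-\frac12\int(F_t-F)(H_t-H)\,d\nu .
\end{equation}

By \eqref{eq:flat} and Lemma \ref{lem:local},
\[
E(f)=\frac1{\sigma_\eta h^2}\int pp_1(f_1-f)^2\,d\nu+O\big(h^2s^{-2}\|f\|_{(1)}^2\big).
\]
Since $pp_1=\frac12(p^2+p_1^2)+O(h^2)$, the involution lets us replace $pp_1$ by $p^2$, with an error of the same size. Write $f_1-f=df+e$, where $e=\int_0^1((df)_t-df)\,dt$. Differentiating along the flow and using the invariance of $\nu$, we get for $0\le t\le1$
\[
\|(df)_t-df\|_{L^2(\nu)}+\|(p^2df)_t-p^2df\|_{L^2(\nu)}\le Ch^2\big(\|\nabla f\|_{L^2}+\|\nabla^2f\|_{L^2}\big)\le C\kappa^2\|f\|_{(2)} .
\]
Thus $\int p^2e^2\,d\nu=O(\kappa^4\|f\|_{(2)}^2)$. By \eqref{eq:flip} the same bound holds for $\int p^2\,df\,e\,d\nu$. As $\int p^2(df)^2\,d\nu=\sigma_\eta h^2D(f)$, the first claim follows.

The difference in the second claim equals $\int pf^2(p_1-p)\,d\nu+O(h^2\|f\|_{(0)}^2)$. By \eqref{eq:flip}, the integral is at most $Ch^2\|\nabla(pf^2)\|_{L^1}\le Ch^2s^{-1}\|f\|^2_{(1)}$ in absolute value.
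\end{proof}

\section{Convergence of eigenvalues}\label{sec:ev}

The points are now arbitrary, and $\cE:=\cE_k\le c$. In particular $\fd(h)$ is small. Testing \eqref{eq:d} with bump functions gives
\begin{equation}\label{eq:counts}
ch^m\le\mu_n(B(z,h/10))\le\mu_n(B(z,5h))\le Ch^m\quad(z\in\M),\qquad c\le m_i\le C .
\end{equation}
We write $\zeta(F)=\int F\,d\zeta$. The first lemma treats terms that are linear in $\zeta$.

\begin{lemma}\label{lem:multi}
Let $F$ be Lipschitz, with $|F(z_a)|+s\Lip(F|_{B_a})\le u_a$ for all $a$. Then
\[
\Big|\sum_aF(z_a)\,\zeta(\psi_a)\Big|\le C\cE\sum_ah^mu_a .
\]
\end{lemma}

\begin{proof}
Put $\Sigma=\sum_ah^mu_a$, so that $\|F\|_{L^1}+s\|\nabla F\|_{L^1}\le C\Sigma$. Let $F^r=\sum_a\big(\fint_{B(z_a^r,r)}F\big)\psi_a^r$. The sum in the statement differs from $\zeta(F^h)$ by at most $C\kappa\,\fd(h)\Sigma$.

The map $F\mapsto F^r$ preserves constants. For $r\in\cS$ with $r<s$, the Poincar\'e inequality therefore gives
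\[
\|\psi_a^r(F^r-F^{2r})\|_{C^\ell_r}\le Cr^{1-m}\int_{B(z_a^r,3r)}|\nabla F|\,dx .
\]
Summing over $a$, we get $|\zeta(F^r-F^{2r})|\le C(r/s)\fd(r)\Sigma$. Finally $|\zeta(F^s)|\le C\fd(s)\|F\|_{L^1}$. Add these bounds and use \eqref{eq:s}.
\end{proof}

For a smooth symmetric function $\Phi$ on $\M^2$ put
\[
U(\Phi)=\iint\eta_h\Phi\,d\mu_n\,d\mu_n-\iint\eta_h\Phi\,d\mu\,d\mu .
\]
Let $\|\cdot\|_a$ denote the $C^\ell_h$ norm taken over $B_a\times B_a$.

\begin{lemma}\label{lem:pairs}
\begin{enumerate}[(i)]
\item $|U(\Phi)|\le C\vartheta\sum_ah^m\|\Phi\|_a$.
\item Let $F$ and $u_a$ be as in Lemma \ref{lem:multi}. Suppose that there are smooth functions $\Phi_a$ with
\[
\|\Phi_a\|_a\le u_a,\qquad\|\Phi-\Phi_a\|_a\le\kappa u_a,\qquad
\Big|\int\eta_h(x,y)\Phi_a(x,y)\,dy-F(z_a)\Big|\le h^2u_a\quad(x\in B_a').
\]
Then $|U(\Phi)|\le C\cE\sum_ah^mu_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
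By symmetry,
\[
U(\Phi)=\sum_a\Big(2\iint\eta_h\,\psi_a(x)\Phi\,d\zeta(x)\,d\mu(y)+\iint\eta_h\,\psi_a(x)\Phi\,d\zeta(x)\,d\zeta(y)\Big).
\]
In the second integral we may insert a cutoff in $y$ that is supported in $B_a$ and equals one on $B(z_a,3h)$. By \eqref{eq:theta}, this integral is at most $C\vartheta^2h^m\|\Phi\|_a$. In the first, the integral in $x$ is at most $C\vartheta\|\Phi\|_a$, and it vanishes unless $y\in B_a$. This proves (i).

For (ii), the same bound lets us replace $\Phi$ by $\Phi_a$ and $p(y)$ by $p(z_a)$ in the first integral, at a cost of $C\vartheta\kappa h^mu_a$. Integrating next in $y$ and using \eqref{eq:counts}, we obtain $p(z_a)F(z_a)\zeta(\psi_a)+O(h^{m+2}u_a)$. Now apply Lemma \ref{lem:multi} to $pF$.
\end{proof}

\begin{lemma}\label{lem:discr}
For $f,g\in V$:
\begin{enumerate}[(i)]
\item $\|f\|_n\le C\|f\|_{(0)}$ and $\big|\|f\|_n^2-\|f\|_\rho^2\big|\le C\cE\|f\|_{(1)}^2$;
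\item $s^2|b(f)-D(f)|\le C\cE\|f\|_{(2)}^2$;
\item $s^2|b(f,g)-D(f,g)|\le C\sqrt\cE\,\|f\|_{(2)}\|g\|_{(1)}$;
\item $hs\|\Delta_\Gamma f\|_n\le C\sqrt\cE\,\|f\|_{(2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each part, local bounds are summed by means of Lemma \ref{lem:local}.

(i) The first bound follows from \eqref{eq:counts}. For the second take $F=f^2$ and $u_a=C[f]_{1,a}^2$. In the unnormalized case the difference is
\[
\zeta(f^2)=\sum_af(z_a)^2\zeta(\psi_a)+O\Big(\kappa\,\fd(h)\sum_ah^mu_a\Big),
\]
and Lemma \ref{lem:multi} applies. In the random walk case, $\|f\|_n^2=\iint\eta_h\Phi\,d\mu_n\,d\mu_n$ with $\Phi=\frac12(f(x)^2+f(y)^2)$. Use Lemma \ref{lem:pairs}(ii) with $\Phi_a=f(z_a)^2$, which is admissible by \eqref{eq:m0}, and then Lemma \ref{lem:bias}.

(ii) Write $\partial f(x,y)=\kappa^{-1}(f(y)-f(x))$, so that
\begin{equation}\label{eq:bU}
s^2\big(b(f,g)-E(f,g)\big)=\sigma_\eta^{-1}\,U(\partial f\,\partial g).
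\end{equation}
Let $f_a(x)=\nabla f(z_a)\cdot x$. The gradient of $f-f_a$ along $\M$ vanishes at $z_a$. Hence
\[
\|\partial f\|_a+\|\partial f_a\|_a\le C[f]_{1,a},\qquad\|\partial f-\partial f_a\|_a\le C\kappa[f]_{2,a}.
\]
By \eqref{eq:m2}, Lemma \ref{lem:pairs}(ii) applies with $\Phi=(\partial f)^2$, $\Phi_a=(\partial f_a)^2$, $F=\sigma_\eta s^2|\nabla f|^2$ and $u_a=C[f]_{2,a}^2$. Conclude with Lemma \ref{lem:bias}.

(iii) By Lemma \ref{lem:pairs}(i), \eqref{eq:bU} is at most $C\vartheta\|f\|_{(1)}\|g\|_{(1)}$ in absolute value. Polarizing Lemma \ref{lem:bias} and using \eqref{eq:Pi} gives $s^2|E(f,g)-D(f,g)|\le C\kappa\|f\|_{(2)}\|g\|_{(1)}$.

(iv) We have $hs\,m_i(\Delta_\Gamma f)_i=-2\sigma_\eta^{-1}\int\eta_h(x_i,y)\,\partial f(x_i,y)\,d(\mu+\zeta)(y)$. For $x_i\in B_a'$ this is $O((\kappa+\vartheta)[f]_{2,a})$, by \eqref{eq:m1} and \eqref{eq:theta}. Square and sum, using \eqref{eq:counts}.
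\end{proof}

Introduce the forms
\[
\fa(f,g)=\langle f,g\rangle_\rho+s^2D(f,g),\qquad\fa_n(u,v)=\langle u,v\rangle_n+s^2b(u,v).
\]
Note that $\fa(f)$ is comparable to $\|f\|_{(1)}^2$. The discretization operator $P:L^2(\rho\mu)\to(\R^n,\|\cdot\|_n)$ is defined by $(Pf)_i=(\Pi f)(x_i)$. It is bounded by Lemma \ref{lem:discr}(i). We now construct an approximate right inverse.

\begin{lemma}\label{lem:interp}
There is a linear map $I:\R^n\to V$ such that
\[
\|Iv\|_{(1)}^2\le C\fa_n(v),\qquad\|v-PIv\|_n^2\le C\kappa^2\fa_n(v).
\]
\end{lemma}

\begin{proof}
Let $\bar v_a$ be the mean of the $v_i$ with $x_i\in B_a'$. Put $g=\sum_a\bar v_a\psi_a$ and $Iv=\Pi g$. Define
\[
b_a=n^{-2}h^{-m-2}\sum_{i:\,x_i\in B_a'}\ \sum_{j:\,d(x_i,x_j)\le h/2}(v_i-v_j)^2 .
\]
Since $\eta(1/2)>0$, we have $\sum_ab_a\le Cb(v)$. If $B_a'$ meets $B_{a'}'$, their union has diameter less than $h/2$. For such $a,a'$, Jensen's inequality and \eqref{eq:counts} give
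\[
(\bar v_a-\bar v_{a'})^2\le Ch^{2-m}b_a,\qquad\frac1n\sum_{i:\,x_i\in B_a'}(v_i-\bar v_a)^2\le Ch^2b_a .
\]
They also give $\sum_ah^m\bar v_a^2\le C\|v\|_n^2$. On $B'_a$ we have $\nabla g=\sum_{a'}(\bar v_{a'}-\bar v_a)\nabla\psi_{a'}$. Consequently
\[
\sum_ah^m\sup_{B_a'}|\nabla g|^2\le Cb(v),\qquad\|g\|_{(1)}^2\le C\fa_n(v),\qquad\|v-g\|_n^2\le Ch^2b(v).
\]
It remains to estimate $e=g-\Pi g$. By \eqref{eq:counts}, \eqref{eq:Pi} and Lemma \ref{lem:local} applied to $\Pi g$,
\[
\|e\|_n^2\le C\sum_ah^m\sup_{B_a'}e^2\le C\|e\|_{(0)}^2+Ch^2\sum_ah^m\sup_{B_a'}|\nabla e|^2\le C\kappa^2\fa_n(v).\qedhere
\]
\end{proof}

Let $R=(1+s^2\Delta)^{-1}$ and $R_n=(1+s^2\Delta_\Gamma)^{-1}$. Since $p$ is Lipschitz, $\Delta$ has domain $H^2(\M)$ and $\rho\Delta f=-p\Delta_\M f-2\nabla p\cdot\nabla f$. Together with the energy estimate $\|Rg\|_{(1)}\le C\|g\|_\rho$, this gives
\begin{equation}\label{eq:reg}
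c\|f\|_{(2)}\le\|(1+s^2\Delta)f\|_\rho\le C\|f\|_{(2)} .
\end{equation}

\begin{proposition}\label{prop:res}
In operator norm,
\[
\|R^{1/2}(P^*P-1)R^{1/2}\|\le C\cE,\qquad\|R_n-PRP^*\|\le C\cE .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the first bound.} For $f\in H^1$,
\[
\|f\|_\rho^2-\|\Pi f\|_\rho^2=\int(f-\Pi f)\,(1-\Pi)\big[\rho p\,(f+\Pi f)\big]\,dx=O\big(\kappa^2\|f\|_{(1)}^2\big),
\]
by \eqref{eq:Pi} and because $\rho p$ is Lipschitz. With Lemma \ref{lem:discr}(i) we obtain
\begin{equation}\label{eq:P1}
\big|\|Pf\|_n^2-\|f\|_\rho^2\big|\le C\cE\|f\|_{(1)}^2 .
\end{equation}
This is the first bound, since $\fa(R^{1/2}g)=\|g\|_\rho^2$.

\emph{Step 2: consistency.} Let $f\in H^2$. By \eqref{eq:Pi} and \eqref{eq:reg},
\[
\fa(f)-\fa(\Pi f)=\langle f-\Pi f,(1+s^2\Delta)(f+\Pi f)\rangle_\rho=O\big(\kappa^2\|f\|_{(2)}^2\big).
\]
So Lemma \ref{lem:discr}(i) and (ii) give
\begin{equation}\label{eq:P2}
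|\fa_n(Pf)-\fa(f)|\le C\cE\|f\|_{(2)}^2 .
\end{equation}
For $v\in\R^n$ write
\begin{align*}
\fa_n(Pf,v)-\fa(f,Iv)={}&\langle(1+s^2\Delta_\Gamma)Pf,\,v-PIv\rangle_n\\
&+\big[\fa_n(Pf,PIv)-\fa(\Pi f,Iv)\big]+\fa(\Pi f-f,Iv).
\end{align*}
Estimate the first term by Lemma \ref{lem:discr}(i) and (iv), the second by Lemma \ref{lem:discr}(i) and (iii), and the third by \eqref{eq:Pi}. Using Lemma \ref{lem:interp} in each case, we find
\begin{equation}\label{eq:P3}
|\fa_n(Pf,v)-\fa(f,Iv)|\le C\sqrt\cE\,\|f\|_{(2)}\,\fa_n(v)^{1/2}.
\end{equation}

\emph{Step 3: duality.} Let $\|u\|_n=1$. Put $f=RP^*u$ and $e=R_nu-Pf$. Then $\|f\|_{(2)}\le C$, and $\fa(f,g)=\langle u,Pg\rangle_n$ for all $g\in H^1$. Therefore
\[
\fa_n(e,v)=\langle u,v-PIv\rangle_n+\fa(f,Iv)-\fa_n(Pf,v).
\]
Take $v=e$. Lemma \ref{lem:interp} and \eqref{eq:P3} give $\fa_n(e)\le C\cE$. On the other hand,
\[
\fa_n(e)=\langle u,R_nu\rangle_n-2\langle u,Pf\rangle_n+\fa_n(Pf),\qquad\langle u,Pf\rangle_n=\fa(f).
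\]
Rearranging,
\begin{equation}\label{eq:identity}
\langle u,(R_n-PRP^*)u\rangle_n=\fa_n(e)+\fa(f)-\fa_n(Pf).
\end{equation}
By \eqref{eq:P2} the right side is $O(\cE)$. As $R_n-PRP^*$ is self-adjoint, the second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
For small $c$, the hypothesis $\cE_k\le c$ implies $h\le r_0$ and $\lambda_kh^2\le1$, so the preceding results apply. Put $L=PR^{1/2}$. Proposition \ref{prop:res} says that $\|L^*L-R\|+\|LL^*-R_n\|\le C\cE$. The operators $L^*L$ and $LL^*$ have the same nonzero eigenvalues, and there are at most $n$ of them. The $k$-th largest eigenvalue of $R$ is $(1+s^2\lambda_k)^{-1}\ge1/2$. By Weyl's inequality, $k\le n$ and
\[
\Big|\frac1{1+s^2\lambda_k(\Gamma)}-\frac1{1+s^2\lambda_k}\Big|\le C\cE\le\frac14 .
\]
Thus $s^2|\lambda_k(\Gamma)-\lambda_k|\le C\cE$, and \eqref{eq:s} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
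Here $nh^m=h^{-2}$. By Theorem \ref{thm:disc}(i), almost surely for large $n$, $\vartheta^2\le n^\epsilon h^2$ and $r\fd(r)\le n^\epsilon h^2$ for all $r\in\cS$. Hence $\cE_k=O(n^\epsilon h^2\log n)$. Since $\epsilon$ is arbitrary, Theorem \ref{thm:det} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:diff}(i)]
By \eqref{eq:heat} and comparison of the sum with an integral,
\begin{equation}\label{eq:G}
G(r)\le2+\frac1\tau\int_0^\infty\min\{2,\,Cr^mt^{-m/2}e^{-t/A}\}\,dt\le C\Big(1+\frac{r^2}\tau\Big)\qquad(m\ge3).
\end{equation}
For $m=2$ there is a further factor $\log(1/r)$. In both cases
\[
g(r)\le C\log^2(1/h)\Big(\frac1{nr^m}+\frac1{Tr^{m-2}}\Big)\qquad(r\in\cS).
\]
In particular $g(h)\le C\cR\log^2(1/h)$, so Theorem \ref{thm:disc}(ii) applies. For $h\le r\le1$ we have $r^{1-m/2}\le h^{1-m/2}$ and $r^{2-m/2}\le1+h^{2-m/2}$. Therefore
\[
r\fd(r)\le C\log(1/h)\Big(\frac h{\sqrt{nh^m}}+\frac h{\sqrt{Th^{m-2}}}+\frac1{\sqrt T}\Big)\le C\cR\log(1/h).
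\]
There are $O(\log(1/h))$ scales, so $\cE_k\le C\cR\log^2(1/h)$. Apply Theorem \ref{thm:det}.
\end{proof}

\section{Approximation of eigenfunctions}\label{sec:ef}

We keep the setting of Section \ref{sec:ev}. First we check that $\Pi$ barely changes the values of an eigenfunction at the data points.

\begin{lemma}\label{lem:ef}
If $\Delta f=\lambda_kf$, then $\|f-Pf\|_n\le C\kappa^2\|f\|_\rho$.
\end{lemma}

\begin{proof}
Let $\|f\|_\rho=1$, so that $\|f\|_{(2)}\le C$ by \eqref{eq:reg}. Put $e=f-\Pi f$. By \eqref{eq:counts} and the embedding $W^{2,m}\subset L^\infty$ at scale $h$,
\[
\|e\|_n^2\le C\|e\|_{(0)}^2+Ch^4\sum_ah^m\Big(\fint_{B_a'}|\nabla^2e|^m\Big)^{2/m}.
\]
The first term is $O(\kappa^4)$ by \eqref{eq:Pi}. By Lemma \ref{lem:local}, $\Pi f$ contributes $O(s^{-4})$ to the sum.

The function $f$ solves $\Delta_\M f+2\nabla\log p\cdot\nabla f+\lambda_k(\rho/p)f=0$. On a ball of radius $4s$ rescaled to unit size, this equation has smooth leading coefficients and uniformly bounded lower order ones. Local boundedness and the interior $L^m$ estimate \cite[Chapters 8 and 9]{GT} give
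\[
s^2\Big(\fint_{B(z,2s)}|\nabla^2f|^m\Big)^{1/m}\le C\Big(\fint_{B(z,4s)}f^2\Big)^{1/2}.
\]
Group the balls $B_a'$ according to a nearest point $z$ of the net at scale $s$. Each group has at most $C(s/h)^m$ members, all inside $B(z,2s)$. By H\"older's inequality, $f$ contributes at most $Cs^{-4}\int_{B(z,4s)}f^2$ to the sum over that group. Its total contribution is thus $O(s^{-4})$ as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ef}]
By Lemma \ref{lem:ef}, every normalized eigenfunction for $\lambda_k$ has $\|f\|_n\le C$. We may therefore assume that $\cE/\gamma_k$ is small.

Put $\theta=(1+s^2\lambda_k)^{-1}$ and $g=\theta^{-1}RP^*u$, so that $\|g\|_{(1)}\le C$. Theorem \ref{thm:det} and Proposition \ref{prop:res} give $\|u-Pg\|_n\le C\cE$. Moreover
\[
(\theta-R)g=RP^*(u-Pg)+R(P^*P-1)g .
\]
Since $\|R^{-1/2}g\|_\rho\le C$, the first bound of Proposition \ref{prop:res} yields $\|(\theta-R)g\|_\rho\le C\cE$. By \eqref{eq:s}, the rest of the spectrum of $R$ is at distance at least $c\gamma_k$ from $\theta$. The projection $f_0$ of $g$ onto the eigenspace of $\lambda_k$ thus satisfies $\|g-f_0\|_\rho\le C\cE/\gamma_k$, and so $\|u-Pf_0\|_n\le C\cE/\gamma_k$. By \eqref{eq:P1}, $\|f_0\|_\rho=1+O(\cE/\gamma_k)$. Take $f=f_0/\|f_0\|_\rho$ and apply Lemma \ref{lem:ef}.
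\end{proof}

\appendix
\section{The lower bound on the sphere}

We prove Theorem \ref{thm:diff}(ii). The process $X$ has generator $\Delta_\M$, the density $p$ is constant, and $\lambda_2=m$. Put
\[
\omega^2=\frac1{nh^m}+\frac1{Th^{m-2}},\qquad\text{so that}\quad\cR=h^2+\omega^2+T^{-1/2}.
\]
Fix a unit vector $v\in\R^{m+1}$, let $f(x)=v\cdot x$, and set
\[
W=\langle1,1\rangle_n,\qquad S=\langle f,1\rangle_n,\qquad Y=b(f)-m\|f\|_n^2 .
\]
The test vector $f-S/W$ is orthogonal to the constants and almost surely nonzero. Hence
\begin{equation}\label{eq:test}
\lambda_2(\Gamma)-m\le\frac{Y+mS^2/W}{\|f\|_n^2-S^2/W},
\end{equation}
and the denominator lies in $(0,W]$. We show that $Y\le-c\cR$ with probability at least $c$.

\emph{Step 1: the mean of $Y$.} By rotation invariance, $\E Y$ does not depend on $v$. Summing over an orthonormal basis gives
\[
(m+1)\,\E Y=\frac1{n^2}\sum_{i,j}\E K(|x_i-x_j|),\qquad
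K(u)=h^{-m}\eta(u/h)\,\frac{u^2-u_0^2}{\sigma_\eta h^2},\qquad u_0=h\sqrt{m\sigma_\eta}.
\]
The definition of $\sigma_\eta$ implies $\int_0^\infty K(u)u^{m-1}du=0$, and hence $\eta(u_0/h)>0$. For $t>0$, the distance $|X_t-X_0|$ has density $c_mu^{m-1}J(u)H_t(u)$. Here $J(u)=(1-u^2/4)^{(m-2)/2}$, and $H_t(u)$ is the heat kernel at chordal distance $u$. The heat kernel of the sphere is nonincreasing in the distance \cite{CY}. Since $K(u)(u-u_0)\ge0$ and $m\ge3$,
\[
\E K(|X_t-X_0|)\le c_mH_t(u_0)\int_0^hK(u)\big(J(u)-J(u_0)\big)u^{m-1}du\le-c\,H_t(u_0)\,h^2 .
\]
So every pair $i\ne j$ contributes a nonpositive amount. As $T$ is large, a fixed proportion of the pairs have lag $t=|i-j|\tau\ge1$, and for these $H_t\ge c$.

Next, $K\le-ch^{-m}$ on $[0,u_0/2]$, while $K\le Ch^{-m}$ everywhere. Also $\E|X_t-X_0|^2\le2mt$. For a small constant $c_0$ we therefore have $\E K(|X_t-X_0|)\le-ch^{-m}$ whenever $0\le t\le c_0h^2$. At least $cn(1+h^2/\tau)$ pairs, including those with $i=j$, have such a lag. Altogether,
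\begin{equation}\label{eq:mean}
\E Y\le-c(h^2+\omega^2).
\end{equation}

\emph{Step 2: fluctuations.} Each of $W$, $S$, $Y$ has the form
\[
\iint\eta_h\Phi\,d\mu_n\,d\mu_n=\iint\eta_h\Phi\,d\mu\,d\mu+2\zeta(\bar\Phi)+\iint\eta_h\Phi\,d\zeta\,d\zeta,\qquad\bar\Phi(x)=\int\eta_h\Phi\,d\mu(y),
\]
with $\Phi$ symmetric and bounded by $C$ on the support of $\eta_h$. Use Lemma \ref{lem:markov} with $q=4$, the bound \eqref{eq:G} and a partition of unity. At scale $h$ this shows that the last term is $O(\omega^2)$ in $L^4(\mathbb P)$. At scale $r_0$ it gives $\|\zeta(F)\|_{L^4}\le CT^{-1/2}\|F\|_\infty$ for every bounded $F$. The deterministic terms are $p+O(h^2)$, $0$ and $O(h^2)$, by \eqref{eq:m0}, symmetry and Lemma \ref{lem:bias} respectively. Thus
\begin{equation}\label{eq:L4}
\|W-p\|_{L^4}+\|S\|_{L^4}+\|Y\|_{L^4}\le C\cR .
\end{equation}
For $Y$, a Taylor expansion gives $\bar\Phi=pF_0+O(h)$, where $F_0=|\nabla f|^2-mf^2=1-(m+1)f^2$. This is a spherical harmonic of degree two, so
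\[
\E\,\zeta(F_0)^2=\frac{\|F_0\|_{L^2(\mu)}^2}{n^2}\sum_{i,j}e^{-2(m+1)\tau|i-j|}\ge\frac cT .
\]
Hence $\|Y\|_{L^2}\ge cT^{-1/2}-C(h^2+\omega^2)$. By \eqref{eq:mean} we also have $\|Y\|_{L^2}\ge c(h^2+\omega^2)$. The two bounds together give $\|Y\|_{L^2}\ge c\cR$.

\emph{Step 3: conclusion.} H\"older's inequality gives $\E|Y|\ge\|Y\|_{L^2}^3/\|Y\|_{L^4}^2\ge c\cR$. Since $\E Y\le0$, the negative part of $Y$ has mean at least $\frac12\E|Y|$. By the Paley--Zygmund inequality, $\mathbb P(Y\le-c_1\cR)\ge2c_2$ for some constants $c_1,c_2>0$. By \eqref{eq:L4}, there is $C_1$ such that $|S|+|W-p|\le C_1\cR$ outside an event of probability $c_2$. With probability at least $c_2$ both conditions hold. When $\cR$ is small, \eqref{eq:test} then gives $\lambda_2(\Gamma)\le m-c\cR$. \qed

\end{document}
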